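# Learning Minimal Abstractions for Many Queries at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal abstraction is a coarsest setting of a static analysis that still proves all of a client's queries. Liang, Tripp and Naik showed that for one query it can be found with $O(s\log n)$ black-box calls to the analysis. Here $n$ is the number of components, and $s$ bounds the size of the query's minimal abstractions. For $m$ such queries, their bound and its later improvements grow linearly with $m$. We give an algorithm that finds a minimal abstraction for all $m$ queries with $2^{O(\sqrt{\log m})}\,s\log n$ expected calls. This is optimal up to a factor $m^{o(1)}$ for $s\le n^{0.99}$. For fixed $s$, the number of calls is polylogarithmic in $m$ and $n$. We also show that the two existing ways of handling several queries cannot avoid a linear dependence on $m$.

***Keywords*** static analysis, minimal abstractions, membership queries, random restrictions, group testing

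## 1. Introduction

The precision of a static analysis can often be adjusted one component at a time, for instance by choosing which call sites receive context sensitivity. Liang, Tripp and Naik [13] asked how to find a minimal set of components that suffices for a client's queries. Their main theorem says that for a single query, their algorithm ActiveCoarsen needs $O(s\log n)$ expected runs of the analysis. The single-query problem is now settled up to constants: $O(s\log(2n/s))$ calls suffice deterministically [1, 9], and a counting argument matches this.

Clients rarely have a single query. The race detector in [13] poses up to 19,733 queries about one program, and the goal is one abstraction that proves them all. If each of $m$ queries needs $s$ components, that abstraction may need $ms$. The best general black-box bound we know of treats the conjunction of the queries as one query, and costs $\Theta(ms\log n)$ calls when $n\ge(ms)^2$. However, one run of the analysis reports on every query. Can the queries share their runs?

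Sharing is easy if each query has a unique minimal abstraction, since ordinary group testing then recovers all of them together. In general a query can be proven in as many as $\binom ns$ ways, far too many to learn. Moreover, a component kept for one query can make the components kept for another redundant.

We show that almost all of the work can nevertheless be shared. Put

$$L=\log_2(2m),\qquad \Lambda=L\cdot\min\bigl\{2^{4\sqrt L},\,(L+2)^{2s}\bigr\}.\tag{1}$$

Our algorithm, BlockCoarsen, makes

$$O(\Lambda\, s\log n)$$

expected calls. Its output always proves all the queries, and it is minimal with probability at least $1-1/n$ (Theorem 2). Since $\Lambda=m^{o(1)}$, this saves a factor $m^{1-o(1)}$ over the previous bound when $n\ge(ms)^2$. A variant that never errs makes $O(s\min\{m,s\log n\})$ additional calls, and for $m=1$ it recovers the optimal single-query bound.

The idea is to look at a small random block of components while all other remaining components stay refined. On such a block, every query is likely to become a shallow decision tree. One batch of random calls learns all these trees together, and the block can then be minimized without the analysis.

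## 2. Problem Formulation

We use the binary abstractions of [13]. Let $\mathbb J$ be a set of $n\ge2$ components and $\mathbb Q$ a set of $m\ge1$ queries. An abstraction is a set $\mathbf a\subseteq\mathbb J$. A *call* to the analysis returns a vector $\mathbf F(\mathbf a)\in\{0,1\}^{\mathbb Q}$, and $\mathbf a$ *proves* $q$ if $\mathbf F(\mathbf a)_q=0$. The analysis is monotone: if $\mathbf a$ proves $q$, so does every superset of $\mathbf a$. We assume that $\mathbb J$ proves every query, since the other queries can be discarded after one call.

**Definition 1** (Minimal Abstraction Problem [13])**.** *An abstraction is* correct *if it proves every query. It is* minimal *if it is correct and none of its proper subsets is correct. The task is to output a minimal abstraction.*

### 2.1 Sparsity

A *support* of $q$ is an inclusion-minimal set that proves $q$. The analysis is *$s$-sparse* if every support of every query has at most $s$ components. This is the single-query hypothesis of [13], imposed on each query separately. We assume nothing about the number of supports or how they overlap. The algorithm is given $s$, where $1\le s\le n$. Section 5 shows that some such promise is necessary.

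### 2.2 Needed Components

A component $j$ of a correct abstraction $\mathbf a$ is *needed in* $\mathbf a$ if $\mathbf a\setminus\{j\}$ is not correct. We use three facts.

- **(N1)** A correct abstraction is minimal exactly when all its components are needed.
- **(N2)** A component needed in $\mathbf a$ belongs to, and is needed in, every correct subset of $\mathbf a$.
- **(N3)** In an $s$-sparse analysis, at most $ms$ components are needed in $\mathbf a$.

The first two follow from monotonicity. For the third, choose one support inside $\mathbf a$ for each query and apply (N2) to their union.

## 3. Existing Approaches

We first describe two ways of extending a single-query algorithm to many queries, and show that neither can give the bound we want.

### 3.1 Coarsening via Conjunction

One can reduce each answer $\mathbf F(\mathbf a)$ to a single bit, recording whether $\mathbf a$ is correct. By (N3), ActiveCoarsen then takes $O(ms\log n)$ expected calls. QuickXplain [9] takes $O(ms\log(2n/(ms)))$ calls when $ms\le n$.

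### 3.2 Coarsening via Lazy Splitting

The lazy splitting strategy of [13] searches for a support of each query, and lets queries share calls until their answers first differ. The union of the supports is correct, but it need not be minimal. For example, if one query has supports $\{1\}$ and $\{2\}$ and another has only $\{2\}$, the union may be $\{1,2\}$.

**Theorem 1** (Limits of the existing approaches)**.** *Consider randomized algorithms that succeed with probability at least $2/3$, and measure their worst-case expected number of calls.*

*(a) Let $ms\le n$. An algorithm for $s$-sparse analyses that only observes whether each call is correct needs at least $\frac16\bigl(ms\log_2\frac{n}{ms}-1\bigr)$ calls to find a minimal abstraction.*

*(b) Let $n=m$. An algorithm that outputs a support for each query of a $2$-sparse analysis needs at least $m/3$ calls, even if it observes the whole vector.*

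*Proof.* (a) Let $k=ms$. Split an unknown $k$-set $T$ into $m$ parts of size $s$, and make each part the only support of one query. The only minimal abstraction is $T$. Suppose the expected cost is at most $C$. Stopping after $6C$ calls leaves success probability at least $1/2$. Some fixed choice of the random bits therefore succeeds on half of all $T$. Each call has two outcomes, so $2^{6C}\ge\frac12\binom nk\ge\frac12(n/k)^k$.

(b) Identify queries with components, and let $\mathbf F^0$ be the analysis in which $\{q\}$ is the only support of $q$. Obtain $\mathbf F^j$ by giving query $j$ the supports $\{j,i\}$, $i\ne j$, instead. The two analyses differ only on the abstraction $\{j\}$, and no output is valid for both. So on $\mathbf F^0$ the algorithm calls $\{j\}$ with probability at least $1/3$. Sum over $j$. □

A faster algorithm must therefore read the individual answers, and it must do so without solving the individual queries.

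## 4. A Shared Learning Approach

BlockCoarsen has three parts: a learner for a random block (Section 4.1), a loop that coarsens one block at a time (Section 4.2), and a final cleanup (Section 4.3). The proofs are in Appendix A.

Let $t=\lceil\sqrt L/2\rceil$ if the first term attains the minimum in (1), and let $t=\lceil L\rceil$ otherwise. Set

$$w=\min\{s,t\},\qquad \rho=\frac{w}{w+t},\qquad \gamma=\rho^w(1-\rho)^t,$$

$$\varepsilon=\frac{(8m)^{-1/t}}{2s},\qquad b=2mw,\qquad N=\lceil2\gamma^{-2}\ln(32bm)\rceil .$$

We write Sample$(p,A)$ for a random subset of $A$ that contains each element independently with probability $p$.

### 4.1 Learning via Random Restriction

Let $K\cup R$ be a correct abstraction, with $K$ and $R$ disjoint. Draw a *block* $B=\text{Sample}(\varepsilon,R)$ and let $\mathbf c=K\cup(R\setminus B)$. Divide $B$ into $\min\{|B|,b\}$ nonempty *bins* whose sizes differ by at most one. Binning makes the cost of learning independent of $n$.

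For a set $Y$ of bins, write $\bigcup Y$ for the components in them, and define

$$g_q(Y)=1\iff \mathbf c\cup\textstyle\bigcup Y\text{ proves }q .$$

One call evaluates $g_q(Y)$ for every $q$. We call $Y$ *true* or *false* for a function according to whether its value is 1 or 0. A monotone function on sets of bins is *simple* if it satisfies two conditions.

- **(S1)** Every true set contains a true set of at most $w$ bins.
- **(S2)** For every false set $Y$, there is a set $Z$ of at most $t$ bins, disjoint from $Y$, such that every set disjoint from $Z$ is false.

The first lemma is a monotone, one-sided form of Håstad's switching lemma [8].

**Lemma 1.** *For fixed $K$, $R$ and $q$, the function $g_q$ is simple with probability at least $1-1/(8m)$ over $B$.*

Figure 1 learns a simple function. It finds the bins that matter by correlation, as StatRefine [13] does, and then lists the small sets that no example refutes. We call its output $H$ *exact* for $g$ if the true sets of $g$ are precisely the sets containing a member of $H$.

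```
Learn(examples (Y_i, g(Y_i)), i = 1..N):
  for each bin v:
    score(v) ← (1/N) Σ_i g(Y_i)·(1[v ∈ Y_i] − ρ)
  V ← {v : score(v) > γ/2}
  if |V| > w/γ: return the empty family
  return {T ⊆ V : |T| ≤ w, and g(Y_i) = 1 whenever T ⊆ Y_i}
```

Figure 1: Learning the behavior of one query on a block.

**Lemma 2.** *Let $g$ be a simple function on at most $b$ bins. Given $N$ independent examples drawn by* Sample$(\rho,\text{bins})$, Learn *returns an exact family with probability at least $1-1/(8m)$.*

The distribution of the examples does not depend on $g$, so the same $N$ calls serve all $m$ queries.

### 4.2 Coarsening via Block Learning

Figure 2 gives the main loop. The set $R$ holds the undecided components, and $K$ holds those believed to be needed. After learning a block, the algorithm computes a minimal set $X$ of bins that satisfies every learned family. It does this by starting from all bins and trying to delete each in turn, which costs no calls.

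```
BlockCoarsen():
  K ← ∅;  R ← J
  while |R| > 16/ε:
    B ← Sample(ε, R);  c ← K ∪ (R \ B);  divide B into bins
    for i = 1..N:                              [shared examples]
      Y_i ← Sample(ρ, bins);  call F(c ∪ ⋃Y_i)
    for each query q: H_q ← Learn(examples of g_q)
    if some H_q is the empty family: continue
    X ← a minimal set of bins containing a member of every H_q
    if c ∪ ⋃X is not correct: continue         [one call]
    if |B| ≤ b:  K ← K ∪ ⋃X;  R ← R \ B        [bins are singletons]
    else:        R ← (R \ B) ∪ ⋃X
  return Cleanup(K ∪ R)
```

Figure 2: Finding a minimal abstraction for all queries together.

The parameter $t$ balances two costs. Shrinking $R$ by a constant factor takes about $s\,m^{1/t}$ blocks, while learning a block takes $O(16^tL)$ calls. Taking $t$ of order $\sqrt{\log m}$ makes both $m^{1/t}$ and $16^t$ subpolynomial in $m$. For small $s$, learning is cheaper and we can afford $t$ of order $\log m$.

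### 4.3 Cleanup via Group Testing

The loop never accepts an incorrect abstraction. It may, however, put an unneeded component into $K$ when some $H_q$ is inexact. We tolerate these mistakes and remove them at the end (Figure 3).

```
Cleanup(a):
  choose a family 𝒟 of subsets of J;  call F(a \ D) for each D ∈ 𝒟
  mark j ∈ a if some query is unproven in every call with j ∈ D
  for each unmarked j ∈ a:
    if a \ {j} is correct: a ← a \ {j}
  return a
```

Figure 3: Removing the remaining unneeded components.

There are two choices of $\mathcal D$. *Random cleanup* uses $\lceil e(s+1)\ln(nm/\delta)\rceil$ independent draws of Sample$(1/(s+1),\mathbb J)$.

For the other choice, call $\mathcal D$ *$s$-disjunct* if, for every set $T$ with $|T|\le s$ and every $j\notin T$, some member of $\mathcal D$ contains $j$ and avoids $T$. Porat and Rothschild [15, Theorem 1] construct such a family of size $O(s^2\log n)$ in polynomial time. *Exact cleanup* uses either this family or the singletons of $\mathbf a$, whichever is smaller.

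We can now state the main result.

**Theorem 2** (Properties of BlockCoarsen)**.** *Let $\mathbf F$ be a monotone $s$-sparse analysis with $n$ components and $m$ queries, and let $\Lambda$ be as in (1).*

*(a) With random cleanup and $0<\delta<1$,* BlockCoarsen *always returns a correct abstraction, which is minimal with probability at least $1-\delta$. The expected number of calls is*

$$O\bigl(\Lambda s\log(2n/s)+s\log(n/\delta)\bigr).$$

*(b) With exact cleanup, it always returns a minimal abstraction. The expected number of calls is*

$$O\bigl(\Lambda s\log(2n/s)+s\min\{m,\,s\log n\}\bigr).$$

*The expected computation outside the calls is polynomial in $n$, $m$ and, in case (a), $\log(1/\delta)$.*

### 4.4 Discussion of Algorithms

Table 1 compares the guarantees.

| Algorithm | Minimal | Expected calls to $\mathbf F$ |
|---|---|---|
| ActiveCoarsen on the conjunction [13] | yes | $O(ms\log n)$ |
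| ActiveCoarsen with lazy splitting [13] | per query only | $O(ms\log n)$ |
| QuickXplain on the conjunction [9] | yes | $O(ms\log(2n/(ms)))$ |
| BlockCoarsen, random cleanup | prob. $1-1/n$ | $O(\Lambda s\log n)$ |
| BlockCoarsen, exact cleanup | yes | $O(\Lambda s\log(2n/s)+s\min\{m,s\log n\})$ |

Table 1: Worst-case bounds for $s$-sparse analyses with $ms\le n$. The factor $\Lambda$ is $2^{O(\sqrt{\log m})}$ for all $s$, and is polylogarithmic in $m$ for fixed $s$.

BlockCoarsen can make far fewer calls than its output has components. For $s=2$ and $n=m$ it makes $O(\log^6m)$ calls and never errs, whereas finding a support for each query takes $m/3$ calls by Theorem 1(b).

On instances whose minimal abstractions are all very small, QuickXplain may be faster. Alternating the calls of the two algorithms, and stopping when either finishes, costs at most twice as much as the better one. Our improvement is asymptotic. We have not optimized the constants, and we make no claim about performance on the benchmarks of [13].

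## 5. Lower Bounds

The next theorem shows that three features of Theorem 2 cannot be avoided: the factor $s\log(n/s)$, the promise of sparsity, and a quadratic term in $s$ for algorithms that never err. Part (a) is the standard counting bound, and part (c) rests on a known bound for disjunct families. See Appendix A for the proof.

**Theorem 3** (Limits of all algorithms)**.**

*(a) An algorithm that finds a minimal abstraction with probability at least $2/3$ on every $s$-sparse analysis needs at least $\frac16(s\log_2(n/s)-1)$ expected calls in the worst case.*

*(b) Let $n=m$. An algorithm that succeeds with probability at least $2/3$ on every monotone analysis needs at least $m/3$ expected calls on some $1$-sparse analysis.*

*(c) Let $n=m$ and $2\le s\le n^{1/3}$. An algorithm that never errs on $s$-sparse analyses needs $\Omega(s^2\log n/\log s)$ expected calls in the worst case.*

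For $s\le n^{0.99}$, Theorem 2(a) is thus optimal up to $O(\Lambda)$. In the range of part (c), the additional term in Theorem 2(b) is optimal up to $O(\log s)$.

## 6. Related Work

The problem, the sparsity assumption and the use of random coarsening come from Liang, Tripp and Naik [13]. Later work on choosing abstractions includes pruning [12] and the search for optimum abstractions using counterexample traces [16]. Those methods look inside the analysis, while ours sees only which queries are proven.

Minimizing a set under one monotone predicate has been studied in several fields. Examples are QuickXplain [9], the progression algorithm of Marques-Silva, Janota and Belov [14], and the Find-Term procedure of Abasi, Bshouty and Mazzawi [1], from which we take the idea of binning. Blanc, Koch, Lange and Tan [4] and Gupta and Manoj [7] study the related problem of certifying a monotone function. Karp, Upfal and Wigderson [10] study parallel search in independence systems, alternating random bulk steps with the detection of forced elements. All these algorithms, in their predicate or independence-oracle form, receive one bit per call. Theorem 1(a) therefore bounds their total number of calls on our problem.

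Our individual tools are classical. Lemma 1 uses the canonical decision tree from proofs of the switching lemma [3, 8]. The last line of Learn is the usual rule for learning a monotone DNF from a cover-free family; see [2] and the references there. Cleanup applies the standard decoder for superimposed codes [11]. The contribution here is to combine these tools into a joint minimization whose cost is subpolynomial in the number of queries.

## 7. Conclusion

A minimal abstraction for $m$ sparse queries costs only $m^{o(1)}$ times the $O(s\log n)$ calls that suffice for one. This is possible because each query is simple on a random block, and simple functions can all be learned from the same examples. We leave open whether $\Lambda$ can be replaced by a fixed power of $\log m$ for all $s$, and what deterministic algorithms can achieve.

## A. Proofs

*Proof of Lemma 1.* Before $B$ is drawn, fix an order on the components and an order on the supports of $q$ contained in $K\cup R$. Only these supports are considered below. For $A\subseteq B$, the set $\mathbf c\cup A$ proves $q$ exactly when some support $T$ has $T\cap B\subseteq A$.

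The following decision tree tests this condition by asking whether components are present in $A$. At each node, let $T$ be the first support containing no component already found absent.

- If there is no such $T$, answer false.
- If all of $T\cap B$ has been found present, answer true.
- Otherwise, ask about the first component of $T\cap B$ not yet asked about.

Suppose the tree has depth greater than $t$. Then some path begins by asking about distinct components $j_1,\dots,j_{t+1}$, all in $B$. The support from which $j_i$ is taken is determined by $j_1,\dots,j_{i-1}$ and their answers, without reference to $B$. It offers at most $s$ choices for $j_i$. Hence $(j_1,\dots,j_{t+1})$ belongs to a list of at most $2^ts^{t+1}$ sequences of distinct components, and this list is fixed before $B$ is drawn. Each sequence lies in $B$ with probability at most $\varepsilon^{t+1}$. Therefore

$$\Pr[\text{depth}>t]\le2^t(s\varepsilon)^{t+1}\le(2s\varepsilon)^t=\frac1{8m}.$$

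Now suppose the depth is at most $t$, and run the tree on $A=\bigcup Y$ for a set $Y$ of bins.

If the answer is true, the final support $T$ has $T\cap B\subseteq A$. All of $T\cap B$ was asked about, so $|T\cap B|\le\min\{s,t\}=w$. The bins meeting $T\cap B$ form a true subset of $Y$, which gives (S1).

If the answer is false, let $Z$ consist of the bins of the components found absent. Then $|Z|\le t$ and $Z\cap Y=\emptyset$. Every support meets $\bigcup Z$, so every set of bins disjoint from $Z$ is false. This gives (S2). □

*Proof of Lemma 2.* Let $V^*$ be the union of the minimal true sets of $g$. Call a bin $v$ *pivotal* for $Y$ if $Y\cup\{v\}$ is true and $Y\setminus\{v\}$ is false. Let $\pi_v$ be the probability of this event for a random example $Y$. The event is independent of whether $v\in Y$. Conditioning on $Y\setminus\{v\}$ gives

$$\mathbb E[\text{score}(v)]=\rho(1-\rho)\pi_v.\tag{2}$$

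If $v\notin V^*$, then $\pi_v=0$. If $v\in V^*$, take a minimal true set $T\ni v$, which has $|T|\le w$ by (S1). Apply (S2) to $T\setminus\{v\}$ to obtain $Z$. The true set $T$ must meet $Z$, so $v\in Z$. The bin $v$ is pivotal whenever $Y$ contains $T\setminus\{v\}$ and avoids $Z\setminus\{v\}$. These two sets are disjoint, so

$$\pi_v\ge\rho^{w-1}(1-\rho)^{t-1}.\tag{3}$$

By (2) and (3), the expected score is at least $\gamma$ on $V^*$ and zero elsewhere.

Next we bound $|V^*|$. If some bin of $Y$ is pivotal for $Y$, then $Y$ is true and that bin lies in every true subset of $Y$. By (S1), any $Y$ has at most $w$ such bins. Taking expectations gives $\sum_v\rho\pi_v\le w$. Each $v\in V^*$ contributes at least $\gamma$ by (3), so $|V^*|\le w/\gamma$.

Each summand of a score lies in $[-\rho,1-\rho]$. By Hoeffding's inequality, a score differs from its mean by $\gamma/2$ or more with probability at most $2e^{-N\gamma^2/2}\le1/(16bm)$. Hence $V=V^*$, and the size test passes, except with probability $1/(16m)$.

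Now let $T$ be a false set with $|T|\le w$. By (S2), a random example contains $T$ and is false with probability at least $\gamma$. There are at most $(2b)^w$ such sets $T$. Since $\rho\le1/2$, we have $\gamma\le2^{-w}\le1/w$. So the probability that some such $T$ lies in no false example is at most

$$(2b)^we^{-\gamma N}\le\bigl(2b\,e^{-\gamma^2N}\bigr)^w\le\frac1{16m}.$$

Outside these two failure events, Learn returns exactly the true subsets of $V^*$ of size at most $w$. These include all minimal true sets, so the output is exact. □

*Proof of Theorem 2.* Every update is checked by a call, so $K\cup R$ is always correct. The sets $K\cup R$ and $R$ only shrink. We bound the number of iterations, then the number of mistakes, and then analyze the cleanup and the total cost.

***Iterations.*** Condition on the history before an iteration. By Lemmas 1 and 2, each $H_q$ is inexact with probability at most $1/(4m)$. Thus

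$$\mathbb E[\text{number of inexact }H_q]\le\tfrac14.\tag{4}$$

The size of $B$ has mean $\varepsilon|R|>16$ and variance at most $\varepsilon|R|$. By Chebyshev's inequality, $|B|<\varepsilon|R|/2$ with probability at most $1/4$. Call the iteration *productive* if all $H_q$ are exact and $|B|\ge\varepsilon|R|/2$. This has conditional probability at least $1/2$.

Consider a productive iteration. The set of all bins is true for every $g_q$, because $K\cup R$ is correct. So no $H_q$ is empty, and by exactness $\mathbf c\cup\bigcup X$ passes the check.

If $|B|\le b$, all of $B$ leaves $R$. Otherwise there are $b$ bins, whose sizes are within a factor of two of each other. By minimality, $X$ is a union of one member of each $H_q$, so $|X|\le mw=b/2$. The discarded bins therefore contain at least $|B|/3$ components. In both cases $|R|$ is multiplied by at most $1-\varepsilon/6$.

The loop runs only while $|R|>16/\varepsilon\ge s$, so there are at most $1+(6/\varepsilon)\ln(n/s)$ productive iterations. Let $I$ be the total number of iterations. The expected number of productive ones is at least $\sum_{i\ge1}\frac12\Pr[I\ge i]=\frac12\mathbb E[I]$. Hence

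$$\mathbb E[I]\le2+\frac{12}{\varepsilon}\ln\frac ns=O\bigl(\varepsilon^{-1}\log(2n/s)\bigr).\tag{5}$$

***Mistakes.*** Consider an iteration that adds components to $K$, so that its bins are singletons. For each $v\in X$, minimality gives a query $q$ such that $X\setminus\{v\}$ contains no member of $H_q$. Charge $v$ to one such query. The bins charged to $q$ lie in every member of $H_q$ contained in $X$. There is such a member, so at most $w$ bins are charged to $q$.

If $v$ is charged to $q$ and $H_q$ is exact, then $g_q(X\setminus\{v\})=0$. The component in $v$ is then needed in the updated abstraction, and by (N2) it remains needed. So the iteration adds at most $w$ unneeded components to $K$ for each inexact family.

Let $\mathbf a=K\cup R$ when the loop ends, and let $U$ be the number of its unneeded components. Summing (4) over the iterations and using $|R|\le16/\varepsilon$ gives

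$$\mathbb E[U]\le\frac w4\,\mathbb E[I]+\frac{16}\varepsilon.\tag{6}$$

By (N3), we also have $|\mathbf a|\le ms+U$.

***Cleanup.*** If $j$ is needed in $\mathbf a$, some query is unproven by every subset of $\mathbf a\setminus\{j\}$, so $j$ is marked. Cleanup therefore makes at most $|\mathcal D|+U$ calls. Its output is correct. Any unmarked component that survives was needed when it was examined. By (N1) and (N2), the output is minimal provided that no unneeded component is marked.

Let $j$ be unneeded in $\mathbf a$. For each $q$, fix a support $T_{j,q}\subseteq\mathbf a\setminus\{j\}$. If some $D\in\mathcal D$ contains $j$ and avoids $T_{j,q}$, then $\mathbf a\setminus D$ proves $q$, so $q$ does not cause $j$ to be marked.

With exact cleanup such a $D$ always exists. Moreover,

$$|\mathcal D|\le\min\{ms+U,\;O(s^2\log n)\}\le U+O(s\min\{m,s\log n\}).$$

With random cleanup, each $D$ has the required property with probability at least

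$$\frac1{s+1}\Bigl(1-\frac1{s+1}\Bigr)^s\ge\frac1{e(s+1)}.$$

A given pair $(j,q)$ thus has no suitable $D$ with probability at most $\delta/(nm)$. By a union bound, the output is minimal with probability at least $1-\delta$. In this case $|\mathcal D|=O(sL+s\log(n/\delta))$, and $L\le\Lambda$.

***Total cost.*** Each iteration makes at most $N+1$ calls, and $w\le1/\gamma\le N$. By (5) and (6),

$$(N+1)\,\mathbb E[I]+2\,\mathbb E[U]=O\bigl(N\varepsilon^{-1}\log(2n/s)\bigr).$$

It remains to show that $N/\varepsilon=O(\Lambda s)$. Since $w\le L+1$, we have $\ln(32bm)=O(L)$. Also $(8m)^{1/t}\le4\cdot2^{L/t}$. Hence

$$N/\varepsilon=O\bigl(sL\,\gamma^{-2}\,2^{L/t}\bigr).\tag{7}$$

The function $x^w(1-x)^t$ attains its maximum on $[0,1]$ at $x=\rho$. Evaluating it at $1/2$ and at $1/(t+1)$ gives

$$\gamma\ge4^{-t}\qquad\text{and}\qquad\gamma\ge e^{-1}(t+1)^{-s}.\tag{8}$$

In the first case of the definition of $t$, we have $\gamma^{-2}\le16\cdot2^{2\sqrt L}$ and $2^{L/t}\le2^{2\sqrt L}$. In the second, we have $\gamma^{-2}\le e^2(L+2)^{2s}$ and $2^{L/t}\le2$. In both cases (7) is $O(\Lambda s)$. This proves both bounds on the number of calls.

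***Computation.*** The only step that is not plainly polynomial is the enumeration in Learn. Since $|V|\le w/\gamma$, the number of sets it examines is

$$\sum_{i\le w}\binom{|V|}{i}\le\gamma^{-w}(1+\gamma)^{|V|}\le(e/\gamma)^w.$$

In the first case, $w\le t=O(\sqrt L)$. In the second, $(L+2)^{2s}<2^{4\sqrt L}$, so $w\le s<2\sqrt L$. In both cases (8) gives $1/\gamma=2^{O(\sqrt L)}$. The number of sets is therefore $2^{O(L)}$, which is polynomial in $m$. □

*Proof of Theorem 3.* (a) Give all queries the same single support, an unknown set of size $s$. Each call has two possible outcomes, so the proof of Theorem 1(a) applies with $k=s$.

For the other parts, use the analysis $\mathbf F^0$ from Theorem 1(b). Its only minimal abstraction is $\mathbb J$. For $j\notin T$, let $\mathbf F^{j,T}$ agree with $\mathbf F^0$, except that every superset of $T$ also proves query $j$. Then $\mathbb J\setminus\{j\}$ is correct for $\mathbf F^{j,T}$, so $\mathbb J$ is not minimal. The two analyses differ only on abstractions that contain $T$ and omit $j$.

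(b) Take $T=\mathbb J\setminus\{j\}$. The analyses differ only on $T$, so the algorithm must call $T$ with probability at least $1/3$ when run on $\mathbf F^0$. Sum over $j$.

(c) If $|T|\le s$, then $\mathbf F^{j,T}$ is $s$-sparse. Take any halting run on $\mathbf F^0$ that has positive probability. For every such $T$ and every $j\notin T$, the run must call an abstraction that contains $T$ and omits $j$. Otherwise the same run would wrongly output $\mathbb J$ on $\mathbf F^{j,T}$. The complements of its calls therefore form an $s$-disjunct family. For $2\le s\le n^{1/3}$, every $s$-disjunct family on $n$ elements has $\Omega(s^2\log n/\log s)$ members [5, 6]. □
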